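\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Competitive violation-free allocation of coupling constraints\\ with an application to safe multi-agent control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ agents can respect $M$ separable convex coupling constraints by dividing them into local budgets, as long as every local problem stays feasible. We ask how many messages and budget changes this takes when the agents' private data change arbitrarily over time. The local constraint functions take values in $[-1,1]$, the centralized problem has a known Slater margin $\sigma\le1$, and each exchange is completed within one sampling instant. No rank condition or bound on the rate of change is assumed. We compare with clairvoyant schedules that leave the margin $\sigma$ unused. A deterministic protocol with a coordinator spends $\poly(M,\log(N/\sigma))$ per agent for each interval on which the clairvoyant schedule is constant, also in closed loop. If the agents can broadcast and the data do not depend on the protocol's random choices, a randomized protocol spends, in expectation, only $\poly(M,\log(N/\sigma))/\sigma$ for each individual budget that the clairvoyant assigns. For fixed $M$ and $\sigma=1$, a relative margin of $1/N$, this ratio is polylogarithmic in $N$, whereas every deterministic protocol loses a factor $\Omega(N)$. For bounded costs, the first protocol extends to a safety filter that is feasible and near-optimal at every sampling instant.
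\end{abstract}

\section{Introduction}

Many coordination tasks require a team to solve, at each instant $t$, a constraint-coupled problem
\begin{equation}\label{eq:central}
\min_{x_i\in X_i(t)}\ \sum_{i=1}^N f_i(x_i,t)\quad\text{s.t.}\quad\sum_{i=1}^N g_i(x_i,t)\le0,
\end{equation}
where $g_i$ has $M$ components and only agent $i$ knows $f_i$, $g_i$ and $X_i$. Examples are dispatch with changing demands and safety filters built from control barrier functions (CBFs) \cite{ames}. The decisions are applied as they are computed, so the coupling constraints must hold at every instant.

Primal decomposition \cite{notarnicola} is well suited to this requirement. Agent $i$ receives a budget $z_i$ and enforces $g_i\le z_i$ by itself, and the budgets sum to at most zero. This idea underlies the violation-free methods of \cite{tan21,mestres,liu} and of Tan, Liu, Johansson and Dimarogonas \cite{source}, which is our starting point. In \cite{source} each local problem is assumed to be strictly feasible for every allocation, which excludes bounded inputs. That paper closes by asking how to monitor local feasibility online and adapt the allocation so as to preserve it.

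Recent work addresses parts of this question. Yong and Pati \cite{yong} allow rapidly varying data under a rank condition. Sah and Keshavan \cite{sah} compute a feasible allocation centrally. Li, De Carli and Dimarogonas \cite{li} preserve local feasibility by a barrier flow, under a uniform Slater condition and Lipschitz data. These methods negotiate or recompute the allocation continually, even when the old budgets would have served. Yet the main attraction of budgets is that an agent whose local problem is feasible can act safely without talking to anyone. We therefore ask: \emph{can the agents stay violation-free while paying only for the reallocations that, in hindsight, were necessary?}

Questions of this type belong to competitive analysis. Local constraints that certify a global one are standard in stream monitoring \cite{sharfman}. Worst-case guarantees are known for a sum of increasing counters \cite{cormode}, for one observer of a vector signal \cite{yi}, and for top-$k$ monitoring with a broadcast channel \cite{macker}. Applying the centroid technique of \cite{yi} to all $NM$ budget variables gives a cost quadratic in $N$, because each cut may move all budgets. Decomposable cutting-plane methods \cite{dong} economize on oracle calls but do not limit how many variables move. Convex body chasing \cite{sellke,argue} measures movement in a norm, with ratios polynomial in the dimension. Logarithmic ratios are known for one resource on a weighted star \cite{bansal} and for packing and covering constraints \cite{positive}. The latter ratio grows with the inverse of the relative margin, so it is at least linear in $N$ at relative margin $1/N$. These chasing algorithms also see all the data. Finally, our problem contains a version of paging \cite{sleator,fiat} already for $M=1$.

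In this paper we answer the question for arbitrary compact convex local sets and any number of constraints. We assume that $g_i\in[-1,1]^M$ and that \eqref{eq:central} has Slater margin $\sigma\in(0,1]$, which the clairvoyant benchmark must leave unused. The cost of a protocol is its number of messages plus its number of budget changes. We prove the following.

\begin{enumerate}
\item With a coordinator, a deterministic protocol costs $N\cdot\poly(M,\log(N/\sigma))$ for each interval on which one fixed allocation would have sufficed (Theorem~\ref{thm:det}). This holds on every data sequence, and hence in closed loop. For bounded costs, $\epsilon$-optimality at every instant can be added, against a correspondingly stronger requirement on the benchmark (Theorem~\ref{thm:cbf}).
\item With broadcasts, and for data fixed in advance, a randomized protocol has expected cost $\poly(M,\log(N/\sigma))/\sigma$ per \emph{individual} budget assignment of the best clairvoyant schedule (Theorem~\ref{thm:rand}). This is the main result. If a disturbance could have been absorbed by a few agents, the amortized cost at $\sigma=1$ is polylogarithmic in the team size, although nobody knows which agents these are.
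\item No protocol avoids a factor of order $M\log(N/\sigma)$. The second result fails by a factor $\Omega(N)$ for deterministic protocols, and for data that react to the budgets (Theorem~\ref{thm:lower}).
\end{enumerate}

The polynomials have large degree, and we do not bound local computation. The results describe how much coordination is needed; they are not yet practical algorithms.

Sections~\ref{sec:setup} and~\ref{sec:equiv} state the model. Section~\ref{sec:det} gives the deterministic protocol and Section~\ref{sec:rand} the randomized one. Section~\ref{sec:cbf} treats safety filters, and Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries and problem setup}\label{sec:setup}

\textit{Notations:} Vector inequalities hold componentwise, $\one$ is the all-ones vector, $e_m$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. Throughout, $N\ge2$, $\sigma\in(0,1]$ and
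\[
L=\lceil\log_2(4MN/\sigma)\rceil .
\]
Constants in $O(\cdot)$ are absolute. We write $\poly$ for any quantity bounded by $(ML)^{O(1)}$.

\subsection{Problem setup}

The instants are $t=1,\dots,T$. The agents know $N$, $M$ and $\sigma$. Agent $i$ learns its data for instant $t$ at that instant.

\begin{assumption}\label{ass:convex}
Each $X_i(t)$ is nonempty, compact and convex. On it, $f_i(\cdot,t)$ and the components of $g_i(\cdot,t)$ are continuous and convex, and $g_i(\cdot,t)$ takes values in $[-1,1]^M$.
\end{assumption}

\begin{assumption}\label{ass:slater}
For each $t$ there are $x_i\in X_i(t)$ with $\sum_ig_i(x_i,t)\le-\sigma\one$.
\end{assumption}

The margin $\sigma$ is a total for the whole team. Nothing relates the data at different instants.

We consider two communication models. In the \emph{coordinator model}, a message carries $O(M)$ real numbers between one agent and a coordinator. In the \emph{broadcast model}, a message carries $O(ML)$ bits and is heard by all agents. In both, several rounds of messages may take place within an instant, and silence is free.

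\subsection{Standard facts}

\begin{enumerate}
\item[(F1)] A closed convex subset of a convex body that misses its centroid has at most a fraction $1-1/e$ of its volume \cite{grunbaum}.
\item[(F2)] Let $p\in(1,2]$. If $x$ minimizes $\|\cdot\|_p$ over a convex set containing $x'$, then $\|x'\|_p^2\ge\|x\|_p^2+(p-1)\|x'-x\|_p^2$ \cite{bcl}.
\item[(F3)] The convex hull of $n$ points in $\R^M$ contains a \emph{centerpoint}: every closed halfspace containing it contains at least $n/(M+1)$ of the points \cite{matousek}.
\item[(F4)] Polynomial inequalities of degree at most two cut out at most $(n+1)^{O(M^2)}$ subsets of $n$ points in $\R^M$ \cite{matousek}.
\item[(F5)] If $X$ is Poisson with mean $\nu\le\nu'$ and $\gamma\in(0,1]$, then $\Pr(|X-\nu|>\gamma\nu')\le2e^{-\gamma^2\nu'/3}$.
\end{enumerate}

\section{Equivalent problem}\label{sec:equiv}

Given a budget $z_i\in\R^M$, agent $i$ solves
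\begin{equation}\label{eq:local}
\min_{x_i\in X_i(t)}f_i(x_i,t)\quad\text{s.t.}\quad g_i(x_i,t)\le z_i .
\end{equation}
Let $K_i(t)$ be the set of \emph{admissible} budgets, those for which \eqref{eq:local} is feasible. It is closed, convex and upward closed. It contains $\one$ and lies in $[-1,\infty)^M$.

A protocol is \emph{violation-free} if it ends every instant with budgets satisfying
\begin{equation}\label{eq:vf}
z_i(t)\in K_i(t)\ \text{ for all }i,\qquad\sum_iz_i(t)\le0 .
\end{equation}
Summing the local constraints shows that the solutions of \eqref{eq:local} are then feasible for \eqref{eq:central}. Conversely, a feasible point of \eqref{eq:central} gives the budgets $z_i=g_i(x_i,t)$. This is the decomposition of \cite{source}, written in terms of the budgets instead of Laplacian potentials. The \emph{cost} of a protocol is its number of messages plus the number of pairs $(i,t)$ at which $z_i$ is first set or changed.

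A \emph{schedule} is a sequence $\bar z_i(t)\in K_i(t)$ with $\sum_i\bar z_i(t)\le-\sigma\one$, chosen with knowledge of all present and future data. Clipping entries at $1$, we may assume $\bar z_i(t)\in[-1,1]^M$. We use two benchmarks:
\begin{itemize}
\item $J$ is the least number of intervals, called \emph{phases}, that partition $\{1,\dots,T\}$ and each admit a constant schedule;
\item $\OPT$ is $N$ plus the least number, over all schedules, of pairs $(i,t)$ with $\bar z_i(t)\ne\bar z_i(t-1)$.
\end{itemize}
Thus $\OPT$ counts the budget assignments of a clairvoyant planner. We have $\OPT\le NJ$, and the two sides can differ by a factor of order $N$.

Both protocols correct a small error by moving few agents. The tool is an argument of Shapley--Folkman type \cite{starr}.

\begin{lemma}[Sparse correction]\label{lem:sparse}
Let $|\cdot|$ be a norm on $\R^M$. Let $B_1,\dots,B_n$ be convex sets whose Minkowski sum contains the ball of radius $d>0$ about $b$. For any $z_i\in B_i$ there are $z_i'\in B_i$ with $\sum_iz_i'=b$ and
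\[
\#\{i:z_i'\ne z_i\}\le\frac nd\Big|b-\sum_iz_i\Big|+M+1 .
\]
\end{lemma}

\begin{proof}
Let $r=b-\sum_iz_i$, which we may assume nonzero. Choose $x_i\in B_i$ with $\sum_ix_i=b+dr/|r|$, and put $\alpha=|r|/(|r|+d)$. Consider the vectors $(\alpha_i)\in[0,1]^n$ with
\[
\sum_i\alpha_i(x_i-z_i)=r,\qquad\sum_i\alpha_i=\alpha n .
\]
They form a polytope containing $\alpha\one$. A vertex has at most $M+1$ fractional entries and at most $\alpha n$ entries equal to one. Take $z_i'=z_i+\alpha_i(x_i-z_i)$ for such a vertex.
\end{proof}

\section{Proposed algorithm}\label{sec:det}

The coordinator maintains $2M$ admissible allocations whose sums surround the origin, and mixes them agent by agent. Each agent repairs its part of these allocations when needed. The whole team is consulted only when the repairs have become large. The execution is divided into runs, each run into stages, and each stage into epochs.

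\emph{Runs.} In a run started at instant $t_0$, agent $i$ keeps the private set
\[
Z_i=[-1,3]^M\cap\bigcap_{t_0\le s\le t}K_i(s)\ \supseteq\ [1,3]^M .
\]
The coordinator keeps polytopes $\hat Z_i\supseteq Z_i$, initially $[-1,3]^M$. Put $\hat Z=\sum_i\hat Z_i$ and $\mathcal S=\hat Z\cap(-\hat Z)$. The run ends when $[-\sigma,\sigma]^M\not\subseteq\hat Z$.

\emph{Stages.} At the start of a stage, the coordinator announces $a_1,\dots,a_M\in\mathcal S$ that maximize $|\det(a_1,\dots,a_M)|$. By Cramer's rule, points of $\mathcal S$ have coordinates in $[-1,1]$ in this basis. During the stage, $|\cdot|$ and $\dist$ refer to the $\ell_1$ norm in this basis, and norms on $\R^{NM}$ use this basis in every block. The $2M$ \emph{targets} are $\tau=\pm a_m/(2M)$. Let
\[
Q_\tau=\Big\{z:\ z_i\in\hat Z_i\text{ for all }i,\ \sum_iz_i=\tau\Big\},
\]
and fix a reference point in each $Q_\tau$ at the start of the stage. The stage ends when some $Q_\tau$ is empty.

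\emph{Epochs.} At the start of an epoch, the \emph{anchor} $y^\tau$ is the point of $Q_\tau$ closest to the reference point in the $\ell_p$ norm, where $p=1+1/L$. Agent $i$ is sent $y_i^\tau$ for each $\tau$.

For each target, agent $i$ maintains an \emph{offer} $q_i^\tau\in Z_i$ and a radius $r_i^\tau$. It recomputes and reports them at the start of the epoch and whenever $q_i^\tau$ leaves $Z_i$. With $r_0=1/(8MN)$, the radius is the least number $2^nr_0$, $n\ge0$ an integer, that is at least $2\,\dist(y_i^\tau,Z_i)$. The offer is the centroid of
\begin{equation}\label{eq:offer}
Z_i\cap\{q:|q-y_i^\tau|\le r_i^\tau\}.
\end{equation}

The epoch ends when $\sum_ir_i^\tau>1/(4M)$ for some $\tau$. Each agent with $y_i^\tau\notin Z_i$ then sends a \emph{cut}, a closed halfspace that contains $Z_i$ and is as far from $y_i^\tau$ as $Z_i$ is. The coordinator intersects $\hat Z_i$ with it.

\emph{Budgets.} Let $B_i$ be the convex hull of the offers of agent $i$. While the epoch lasts, $|\sum_iq_i^\tau-\tau|\le1/(4M)$ for all $\tau$. The convex hull of the targets is the ball of radius $1/(2M)$. Comparing support functions gives
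\begin{equation}\label{eq:room}
\sum_iB_i\supseteq\{x:|x|\le1/(4M)\}.
\end{equation}
At the start of an epoch, the coordinator picks $z_i\in B_i$ with $\sum_iz_i=0$. When offers change, it first keeps each agent's convex coefficients, and then restores the sum by Lemma~\ref{lem:sparse}.

\begin{algorithm}[t]
\caption{Deterministic allocation at instant $t$}\label{alg:det}
\begin{algorithmic}[1]
\State Agents update $Z_i$ and replace missing or expired offers
\While{$\sum_ir_i^\tau>1/(4M)$ for some target $\tau$}
\State Collect the cuts for this $\tau$
\If{$[-\sigma,\sigma]^M\not\subseteq\hat Z$} start a new run at $t$
\ElsIf{some $Q_{\tau'}$ is empty} start a new stage
\Else{} start a new epoch
\EndIf
\State Agents report offers for the new anchors
\EndWhile
\State If any offer is new, update and send the affected budgets
\State Each agent solves \eqref{eq:local}
\end{algorithmic}
\end{algorithm}

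\begin{proposition}[One run]\label{prop:run}
Let Assumption~\ref{ass:convex} hold.
\begin{enumerate}
\item If the instants of a run so far admit a constant schedule, then $[-\sigma,\sigma]^M\subseteq\sum_iZ_i$. In particular, the run has not ended.
\item Every run costs $O(NM^9L^4)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar z$ be a constant schedule and $b\in[-\sigma,\sigma]^M$. The vector $(b-\sum_j\bar z_j)/N$ lies in $[0,2]^M$. Adding it to each $\bar z_i$ gives points of $Z_i$ with sum $b$. This proves 1). We prove 2) in three steps.

\emph{Step 1: a run has $O(ML)$ stages.} Let $\mathcal S$ and $\mathcal S'$ be the symmetric bodies at the start of two consecutive stages. Some target lies outside $\mathcal S'$. Hence there is a unit vector $\lambda$ with
\[
\mathcal S'\subseteq\mathcal S\cap\{x:|\lambda^\top x|\le h/(2M)\},\qquad h=\max_{x\in\mathcal S}\lambda^\top x .
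\]
Let $A$ be the volume of the central section of $\mathcal S$ orthogonal to $\lambda$. By symmetry and the Brunn--Minkowski inequality, no parallel section is larger, so $\mathrm{vol}\,\mathcal S'\le hA/M$. The double cone over this section shows that $\mathrm{vol}\,\mathcal S\ge2hA/M$. So the volume halves from stage to stage. At the start of each stage, $[-\sigma,\sigma]^M\subseteq\mathcal S\subseteq[-N,N]^M$, and the claim follows.

\emph{Step 2: a stage has $O(M^5L)$ epochs.} We first show that $Q_\tau$ has $\ell_1$ diameter at most $4M$, regardless of $N$. At the start of the stage, take $z,z'\in Q_\tau$, $z''\in Q_{-\tau}$ and a set $I$ of agents. The allocation equal to $(z_i+z_i'')/2$ on $I$ and to $(z_i'+z_i'')/2$ elsewhere has sum $\frac12\sum_{i\in I}(z_i-z_i')$. Replacing $I$ by its complement negates this sum, so the sum belongs to $\mathcal S$. Choosing $I$ by the sign of the $m$th coordinate of $z_i-z_i'$ shows that this coordinate contributes at most $4$ to $\|z-z'\|_1$. This gives the diameter bound.

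Suppose that $\tau$ ends an epoch and the stage continues. Since $r_i^\tau\le r_0+4\,\dist(y_i^\tau,Z_i)$, we have $\sum_i\dist(y_i^\tau,Z_i)>1/(32M)$. After the cuts, the anchor $y^\tau$ therefore moves by at least $1/(32M)$ in $\ell_1$. On $\R^{NM}$ we have $\|\cdot\|_p\le\|\cdot\|_1\le2\|\cdot\|_p$. By (F2), the squared $\ell_p$ distance from the anchor to the reference point grows by at least $1/(L(64M)^2)$. This quantity never decreases and is at most $(4M)^2$. So each of the $2M$ targets ends $O(M^4L)$ epochs.

\emph{Step 3: an epoch costs $O(NM^3L^2)$.} The basis, the anchors, the cuts, the first budgets and the last batch of offers cost $O(NM)$. All earlier offers have radius at most $1/(4M)$. Radii never decrease within an epoch, so each pair $(i,\tau)$ uses $O(L)$ of them.

Since $[-\sigma,\sigma]^M\subseteq\mathcal S$, we have $|x|\le M\|x\|_\infty/\sigma$, with $\|\cdot\|_\infty$ taken in the standard basis. Thus $Z_i$ has diameter at most $4M/\sigma$. Shrink $Z_i$ by the factor $\rho=r_0\sigma/(8M)$ about its point nearest to $y_i^\tau$. The result lies in the set \eqref{eq:offer}, whose volume is therefore between $(2\rho)^M$ and $4^M$. By (F1), each pair $(i,\tau)$ makes $O(ML)$ offers with a given radius. The epoch thus has $O(NM^2L^2)$ offers.

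A new offer of radius $r$ is within $2r$ of the offer it replaces. Summing a geometric series, the offers of $(i,\tau)$ before the last batch travel at most $O(ML)$ times their largest radius. Summing over $i$ and $\tau$ gives a total distance $O(ML)$. This bounds the total error that must be corrected. By \eqref{eq:room} and Lemma~\ref{lem:sparse}, the number of budget changes is at most
\[
4MN\cdot O(ML)+(M+2)\cdot O(NM^2L^2).
\]
Each change needs one message. Multiplying the bounds of the three steps proves 2).
\end{proof}

\begin{theorem}\label{thm:det}
Under Assumptions~\ref{ass:convex} and~\ref{ass:slater}, Algorithm~\ref{alg:det} is violation-free in the coordinator model. On every data sequence its cost is $O(M^9L^4\,NJ)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:run}, a run that starts in a phase does not end in that phase. So there are at most $J$ runs, each of cost $O(NM^9L^4)$, and the loop always terminates. At the end of an instant, $z_i\in B_i\subseteq Z_i\subseteq K_i(t)$ and $\sum_iz_i=0$.
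\end{proof}

\begin{remark}[Other networks]
On a connected graph, one agent can act as coordinator. Routing along shortest paths multiplies the number of messages by at most the diameter.
\end{remark}

\section{A sparse case: few agents need new budgets}\label{sec:rand}

Theorem~\ref{thm:det} charges the whole team for every phase. This is wasteful if the clairvoyant only exchanges budgets between a few agents. We now compete with $\OPT$ itself, in the broadcast model. A quantity is \emph{public} if it is determined by the messages sent so far.

Each agent keeps private multiplicative weights on its possible budgets, with a small additive term as in \cite{herbster}, and publishes random samples of them. The possible deviations from a central budget are sorted into $O(L)$ levels, each with its own norm. Within a level, a correction of unit norm requires few agents. The levels are built by outlier removal \cite{dunagan} and rebuilt at dyadic rates \cite{bentley}. A forecaster in dimension $O(ML)$ decides how much each level should contribute. If a level cannot deliver its contribution, then the weights and the forecaster together make progress toward the clairvoyant schedule.

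\subsection{The forecaster}

The following lemma is a smoothed variant of Sellke's functional Steiner point \cite{sellke}. It allows signed losses and loses only a small multiple of their size.

\begin{lemma}\label{lem:forecast}
Let $\varepsilon,\zeta\in(0,1]$ and
\[
\Gamma=\frac{32}{\varepsilon}\Big(D+\ln\frac{128N}{\varepsilon\zeta}\Big).
\]
At step $n$, we are given a linear functional $\ell_n$ on $\R^D$ of norm at most one, and a nonempty compact convex subset $C_n$ of the ball of radius $N$ about the origin. A deterministic online rule chooses $u^n\in C_n$ so that, after any number of steps and for all $\bar u^n\in C_n$,
\begin{multline*}
\sum_n\big(\ell_n(u^{n-1})+\|u^n-u^{n-1}\|\big)\\
\le\sum_n\Big(\ell_n(\bar u^n)+\frac\varepsilon4|\ell_n(\bar u^n)|+\Gamma\|\bar u^n-\bar u^{n-1}\|+\zeta\Big),
\end{multline*}
where $u^0=\bar u^0=0$.
\end{lemma}

\begin{proof}
The proof is in the Appendix.
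\end{proof}

\subsection{The protocol}

\emph{Parameters.} Let $W_j=2^j\sigma$, and let $k$ be the least integer with $W_k\ge2N$. Then $k\le L$ and $W_k<4N$. Let $Y$ be the grid in $[-1,1]^M$ with spacing $1/\lceil2N/\sigma\rceil$, so that $\ln|Y|=O(ML)$. Put $\xi=\sigma/(32N)$, and let $\kappa$ be the least integer with $\kappa\ge k$ and $\kappa\ge8M\ln(9M\kappa/\xi^2)$. Set
\begin{gather*}
\beta=\frac1{8(M+1)},\quad\varepsilon=\frac\beta{4\kappa},\quad\gamma=\frac\varepsilon{200},\quad\zeta=\frac{\varepsilon\sigma}{16},\\
\eta=\frac{\varepsilon\gamma^2}{4000\,\Gamma k},\qquad\delta=\frac{\eta\zeta}{N|Y|},
\end{gather*}
where $\Gamma$ is as in Lemma~\ref{lem:forecast} with $D=M(k+1)$. The numbers $\kappa$, $\Gamma$, $1/\gamma$, $1/\eta$ and $\ln(1/\delta)$ are all $\poly$. A sampling rate $P\ge\kappa/\sigma$ and two caps $H,H'$ are fixed in the proof of Theorem~\ref{thm:rand}.

\emph{Candidates and tokens.} A \emph{candidate} is a pair $a=(i,s)$ with $s\in Y$. It is admissible if $s\in K_i(t)$. Agent $i$ holds a private weight $w_a\ge0$ for each of its candidates. A \emph{token} is a publicly announced copy of a candidate. To \emph{draw} a set of candidates is to discard its tokens and announce, independently for each $a$ in the set, a Poisson number of new tokens with mean $Pw_a$. At the start of an instant, each agent sets the weights of its inadmissible candidates to zero and withdraws their tokens. Announcing or withdrawing a token takes one message.

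\emph{Levels.} Each agent has a public \emph{pivot} $o_i\in[-1,1]^M$. There are public invertible matrices $A_0,\dots,A_k$, of which $A_0=I/(2\sqrt M)$ is fixed. For $a=(i,s)$ let $v_a=s-o_i$. The \emph{level} of $a$ is the largest $j$ with $\|A_jv_a\|\le1$, and we put $h_a=A_jv_a$ for this $j$. Define
\[
\mu_j=\frac1P\sum_{\text{tokens }a\text{ of level }j}h_a,\qquad
\bar\mu_j=\sum_{a\text{ of level }j}w_ah_a .
\]
The vector $\mu_j$ is a public estimate of $\bar\mu_j$.

\emph{Clock.} Whenever an agent changes its weights, except in the refresh operation below, the $\ell_1$ size $\Delta$ of the change counts as \emph{variation}. The agent then broadcasts a Poisson number of \emph{ticks} with mean $P\Delta$. The public \emph{clock} is the number of refreshes plus $1/P$ times the number of ticks.

An agent is \emph{stale} if its variation since its last refresh exceeds $\gamma$. A level $j\ge1$ is \emph{due} if the clock has advanced by at least $\gamma W_j$ since the draw of the last rebuild of a level $j'\ge j$.

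\emph{Operations.} To \emph{reweight with gain} $G$ is to replace $w_a$ by $w_ae^{\eta G_a}+\delta$ for every admissible candidate $a$. Let $u=(u_0,\dots,u_k)$, with $u_j\in\R^M$, be the current forecast. There are three operations.

\textsc{Refresh}$(i)$. Agent $i$ announces the operation. It adds $\delta$ to its admissible weights and rescales them to sum to one. It draws all its candidates, and $o_i$ becomes a centerpoint of the new tokens.

\textsc{Rebuild}$(j)$. Draw all candidates of level at most $j$. Then, for $l=j,\dots,1$ in turn, let $\mathcal T$ be the multiset of new tokens whose level does not exceed $l$, and put
\[
\Sigma=\lceil PW_l/\kappa\rceil\,\xi^2I+\sum_{a\in\mathcal T}v_av_a^\top .
\]
While some $a\in\mathcal T$ has $v_a^\top\Sigma^{-1}v_a>\kappa/(PW_l)$, remove it from $\mathcal T$ and update $\Sigma$. Removed tokens remain tokens and are passed on to the lower levels. Set $A_l=(\kappa\Sigma/(PW_l))^{-1/2}$. After treating $l=1$, reweight with gain $2\Gamma$ on the levels at most $j$ and gain zero elsewhere.

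\textsc{Tilt}$(j)$. Let $\lambda=(u_j-\mu_j)/\|u_j-\mu_j\|$. Reweight with gain $\lambda^\top h_a+\varepsilon/4$ on level $j$ and gain zero elsewhere.

After each operation, the forecaster of Lemma~\ref{lem:forecast} takes one step with
\begin{equation}\label{eq:C}
C=\Big\{u:\|u\|\le N,\ \sum_io_i+\sum_{j=0}^kA_j^{-1}u_j\le-\frac\sigma2\one\Big\}.
\end{equation}
Its loss is $\ell(u)=\lambda^\top u_j$ after \textsc{Tilt}$(j)$, and zero after the other operations. The forecast is public.

\emph{Budgets.} At each level $j\ge1$, add $\lceil PW_j/\kappa\rceil$ \emph{dummies} with $h=\xi A_je_m$ for each $m$. Give the tokens and dummies of this level coefficients $\theta_a\in[-1,1]$ with
\begin{equation}\label{eq:theta}
\frac\beta P\sum_a\theta_ah_a=u_j-\mu_j .
\end{equation}
New tokens start with coefficient zero, and as few coefficients as possible are changed. Tokens of level $0$ have $\theta_a=0$. The budgets are
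\begin{equation}\label{eq:budget}
z_i=o_i+\frac1P\sum_{\text{tokens }a\text{ of agent }i}(1+\beta\theta_a)v_a .
\end{equation}

\begin{algorithm}[t]
\caption{Randomized allocation at instant $t$}\label{alg:rand}
\begin{algorithmic}[1]
\State Delete inadmissible weights and withdraw their tokens
\Loop
\If{some agent $i$ is stale} \textsc{Refresh}$(i)$
\ElsIf{a level is due} \textsc{Rebuild} the highest due level
\ElsIf{$\|u_j-\mu_j\|>\varepsilon W_j$ for some $j$} \textsc{Tilt}$(j)$
\Else{} leave the loop
\EndIf
\State Update the forecast
\EndLoop
\State Update the budgets by \eqref{eq:theta} and \eqref{eq:budget}, and check them
\State Each agent solves \eqref{eq:local}
\end{algorithmic}
\end{algorithm}

\emph{Runs.} A run starts with zero weights and pivots, no tokens, $A_j=A_0$ for all $j$, and a new forecaster. All agents are initially stale and all levels are initially due. Before budgets are applied, everyone checks that $\sum_iz_i\le0$ and that each $z_i$ lies in the convex hull of the tokens of agent $i$. The run is aborted if the check fails, if a step cannot be carried out, or if the run would exceed $H$ operations or cost $H'$. A new run then starts at the same instant. Tokens are always admissible, so applied budgets always satisfy \eqref{eq:vf}.

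\subsection{Accuracy of the samples}

The total weight of an agent that is not stale lies in $[1-\gamma,1+\gamma]$. Reweighting takes place only when no agent is stale, so an agent's total weight never exceeds $2$.

Fix the data sequence. A \emph{test set} for a draw is a subset of the drawn set defined by
\begin{itemize}
\item at most $k+2$ polynomial inequalities of degree at most two in $v_a$ (in $s$, for a refresh);
\item optionally, a restriction to one agent;
\item optionally, a restriction to the candidates that stay admissible from the draw through a given instant, or to those that do not.
\end{itemize}
Call a run \emph{accurate} if the following hold until it attempts operation $H+1$.
\begin{enumerate}
\item[(A1)] For every draw and test set $B$, the number $n(B)$ of tokens drawn in $B$ and the weight $w(B)$ at the draw satisfy
\[
|n(B)/P-w(B)|\le\gamma\max(w(B),\sigma).
\]
\item[(A2)] If consecutive weight changes have total variation $x$ and produce $n$ ticks, then $x\le2n/P+\gamma\sigma$ and $n/P\le2x+\gamma\sigma$.
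\end{enumerate}

\begin{lemma}\label{lem:accurate}
If $\ln H\le\poly$, then for some $P=\poly/\sigma$ each run is accurate with probability at least $1/2$, conditionally on the history before it.
\end{lemma}

\begin{proof}
The data are fixed in advance, so the sets in the third restriction are determined before the draw. The surviving sets form a chain with at most $N|Y|+1$ members. By (F4), each draw therefore has at most $e^{\poly}$ test sets. By (F5), each violates (A1) with conditional probability at most $2e^{-\gamma^2P\sigma/3}$.

The ticks can be read from one Poisson process of rate $P$, with total variation as its time parameter. The total variation is at most $6N(H+1)$. Divide this range into cells of length $\gamma\sigma/4$. Property (A2) holds if each cell contains between half and twice its expected number of points. By (F5), a cell fails with probability at most $2e^{-\gamma P\sigma/48}$. A union bound completes the proof.
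\end{proof}

This is the only place where we use that the data do not react to the protocol.

\begin{lemma}[Invariants]\label{lem:inv}
In an accurate run, the following hold whenever no agent is stale.
\begin{enumerate}
\item Each agent has between $(1-\beta)P$ and $(1+\beta)P$ tokens. Every closed halfspace containing its pivot contains at least $P/(2(M+1))$ of them.
\item If $j=k$, or if level $j+1$ is not due, the total weight on the levels at most $j$ is at most $W_j$.
\item If no level is due, then $\|\mu_j-\bar\mu_j\|\le\varepsilon W_j/4$ for all $j$. Moreover, each level $j\ge1$ has at most $3PW_j$ tokens and dummies, and the left side of \eqref{eq:theta} can take every value of norm at most $2\varepsilon W_j$.
\end{enumerate}
Consequently, \eqref{eq:theta} is solvable when the loop is left, and the budgets pass the check.
\end{lemma}

\begin{proof}
The proof is in the Appendix.
\end{proof}

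\subsection{Competitive analysis}

Up to a given moment of a run, let $V$ be the total variation and $V_0$ the part caused by deleting weights. Let $F$ be the number of refreshes. Let $R$ and $S$ be the sums of $W_j$ over all operations \textsc{Rebuild}$(j)$ and \textsc{Tilt}$(j)$, respectively. Let $U$ be the distance traveled by the forecast.

\begin{proposition}\label{prop:potential}
Suppose that a run is accurate and that its instants so far admit a schedule with at most $N$ changes. Then $V$, $F$, $R$, $S$ and $U$ are at most $N\cdot\poly$, with a bound that does not depend on $P$, $H$ or $H'$.
\end{proposition}

\begin{proof}
Round the schedule up to $Y$. This gives admissible candidates $\bar a_i=(i,\bar s_i)$ with $\sum_i\bar s_i\le-\frac\sigma2\one$ and at most $N$ changes. At each moment define
\[
\bar u_j=\sum_{i:\ \bar a_i\text{ has level }j}h_{\bar a_i}.
\]
Then $\|\bar u\|\le N$ and $\sum_io_i+\sum_jA_j^{-1}\bar u_j=\sum_i\bar s_i$. Hence $\bar u$ lies in the set \eqref{eq:C}, which is in particular nonempty.

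\emph{Step 1: the clock.} By Lemma~\ref{lem:inv}, a tilt of level $j$ causes variation at most $4\eta W_j+\eta\zeta$, and a rebuild at most $4\Gamma\eta W_j+\eta\zeta$. Therefore
\[
V\le V_0+5\eta S+5\Gamma\eta R .
\]
We have $F\le N+V/\gamma$. By (A2), the clock is at most $F+2V+1\le3(N+V)/\gamma$. Apart from the initial rebuild, each rebuild of level $j$ follows a clock advance of $\gamma W_j$, and these advances are disjoint for fixed $j$. So $R\le4N+3k(N+V)/\gamma^2$, and
\begin{equation}\label{eq:FR}
F+R\le4k(N+V)/\gamma^2 .
\end{equation}
By the choice of $\eta$, we get $5\Gamma\eta R\le(N+V)/2$. Thus
\begin{equation}\label{eq:V}
N+V\le2(N+V_0+5\eta S).
\end{equation}

\emph{Step 2: a potential.} Let
\[
\Phi=\sum_aw_a-\sum_i\ln(w_{\bar a_i}+\delta).
\]
Initially $\Phi=N\ln(1/\delta)$, and always $\Phi\ge-N\ln3$. At a new instant we first move the schedule, which raises $\Phi$ by at most $\ln(3/\delta)$ per change. The deletions then lower $\Phi$ by exactly the deleted weight, because each $\bar a_i$ is admissible.

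Consider a refresh of an agent of total weight $\omega$. The normalizing factor $\omega'$ is at most $\omega+\delta|Y|$. The potential rises by at most $\ln\omega'+1-\omega\le\delta|Y|\le\eta\zeta$.

In a reweighting we have $e^{\eta G_a}\le2$, so $w_ae^{\eta G_a}+2\delta\ge(w_a+\delta)e^{\eta G_a}$. Hence $\Phi$ falls by at least
\begin{equation}\label{eq:drop}
\eta\sum_iG_{\bar a_i}-\sum_aw_a(e^{\eta G_a}-1)-\eta\zeta .
\end{equation}
For \textsc{Rebuild}$(j)$, let $\bar n$ be the number of agents whose $\bar a_i$ has level at most $j$. Then \eqref{eq:drop} is at least
\begin{equation}\label{eq:droprebuild}
\eta\,(2\Gamma\bar n-4\Gamma W_j-\zeta).
\end{equation}

For \textsc{Tilt}$(j)$, let $u$ be the forecast before the operation. At least $|\ell(\bar u)|$ of the $\bar a_i$ have level $j$, so $\sum_iG_{\bar a_i}\ge\ell(\bar u)+\frac\varepsilon4|\ell(\bar u)|$. On level $j$ we have $e^{\eta G_a}-1\le\eta G_a+4\eta^2\le\eta(\lambda^\top h_a+\varepsilon/2)$. Lemma~\ref{lem:inv} and the condition for tilting give
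\[
\lambda^\top\bar\mu_j\le\lambda^\top\mu_j+\tfrac14\varepsilon W_j\le\ell(u)-\tfrac34\varepsilon W_j .
\]
So \eqref{eq:drop} is at least
\begin{equation}\label{eq:droptilt}
\eta\Big(\ell(\bar u)+\frac\varepsilon4|\ell(\bar u)|-\ell(u)+\frac\varepsilon4W_j-\zeta\Big).
\end{equation}

\emph{Step 3: the forecaster.} The vector $\bar u$ starts within distance $N$ of the origin. It moves by at most $2$ at a schedule change or a refresh, and by at most $2\bar n$ at a rebuild. Lemma~\ref{lem:forecast} gives
\begin{multline*}
\sum_{\text{tilts}}\Big(\ell(\bar u)+\frac\varepsilon4|\ell(\bar u)|-\ell(u)\Big)\\
\ge U-\Gamma\Big(3N+2F+2\sum_{\text{rebuilds}}\bar n\Big)-\zeta n_{\rm op},
\end{multline*}
where $n_{\rm op}\le F+(R+S)/\sigma$ is the number of operations.

Add up all changes of $\Phi$, using \eqref{eq:droprebuild} and \eqref{eq:droptilt}. The terms in $\bar n$ cancel, which is the purpose of the gain $2\Gamma$. Since $2\zeta n_{\rm op}\le F+R+\varepsilon S/8$, we obtain
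\[
V_0+\eta U+\frac{\varepsilon\eta}8S\le2N\ln\frac3\delta+\eta\Gamma(3N+3F+5R).
\]
By \eqref{eq:FR}, the last term is at most $23\varepsilon(N+V)/4000$. By \eqref{eq:V}, this is at most $N+V_0/2+\varepsilon\eta S/16$. Therefore
\[
\frac12V_0+\eta U+\frac{\varepsilon\eta}{16}S\le3N\ln\frac3\delta .
\]
This bounds $V_0$, $U$ and $S$. Then \eqref{eq:V} bounds $V$, and \eqref{eq:FR} bounds $F$ and $R$.
\end{proof}

\begin{theorem}\label{thm:rand}
Let Assumptions~\ref{ass:convex} and~\ref{ass:slater} hold, and let the data sequence be fixed independently of the protocol's random choices. For suitable $P,H,H'$ depending only on $N,M,\sigma$, Algorithm~\ref{alg:rand} is violation-free with probability one in the broadcast model, and
\[
\E[\mathrm{cost}]\le\frac{(ML)^{O(1)}}{\sigma}\,\OPT .
\]
For $\sigma=1$ the ratio is polynomial in $M$ and $\log N$.
\end{theorem}

\begin{proof}
Choose $H=N\cdot\poly/\sigma$ larger than the bound on $F+(R+S)/\sigma$ from Proposition~\ref{prop:potential}. Then choose $P$ by Lemma~\ref{lem:accurate}. Consider an accurate run over instants that admit a schedule with at most $N$ changes. It never reaches $H$ operations. By (A1) and Lemma~\ref{lem:inv}, all its steps can be carried out and all checks succeed. We now bound its cost.

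The run draws at most $2P(F+R)$ tokens and withdraws no more than that. It sends $F$ refresh announcements and at most $P(2V+1)$ ticks. So it sends $PN\cdot\poly$ messages, each of $O(ML)$ bits.

A budget changes only if a token, a coefficient or the pivot of that agent changes. At an instant without messages, nothing public changes. At any other instant, consider a level $j\ge1$. If its tokens were redrawn by a rebuild, at most $3PW_j$ coefficients change. This contributes at most $6PR$ in total.

Otherwise the old coefficients violate \eqref{eq:theta} by an error $r$ whose norm is at most the displacement of $u_j$ plus $2/P$ for each token added or removed. Apply Lemma~\ref{lem:sparse} to the segments $[-1,1]\beta h_a/P$. By Lemma~\ref{lem:inv} we may take $n\le3PW_j$ and $d=\varepsilon W_j$. So at most $3P\|r\|/\varepsilon+M+1$ coefficients change. Summing over the levels and over the instants with messages, and using $U\le N\cdot\poly$, gives $PN\cdot\poly$ budget changes.

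Choose $H'=N\cdot\poly/\sigma$ larger than this total cost. Such a run is then not aborted.

Now take an optimal schedule. Split time greedily into maximal blocks with at most $N$ changes each, not counting changes at the first instant of a block. There are at most $1+(\OPT-N)/N=\OPT/N$ blocks. A run that starts in a block survives to its end with conditional probability at least $1/2$. So the expected number of runs that start in a block is at most two. In particular, every instant is completed almost surely. Every run costs at most $H'$, so the expected cost is at most $2H'\,\OPT/N$.
\end{proof}

\section{A special case: safety filters from control barrier functions}\label{sec:cbf}

Consider agents $\dot p_i=\mathfrak f_i(p_i)+\mathfrak g_i(p_i)x_i$ with compact convex input sets and collective state constraints $\sum_i\mathfrak h_i^m(p_i)\ge0$. With a gain $\alpha>0$, the CBF conditions are the coupling constraints of \eqref{eq:central} for
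\[
g_i^m=-\nabla\mathfrak h_i^m(p_i)^\top\big(\mathfrak f_i(p_i)+\mathfrak g_i(p_i)x_i\big)-\alpha\,\mathfrak h_i^m(p_i),
\]
and the usual cost is $f_i=\frac12\|x_i-x_{{\rm nom},i}\|^2$. On a bounded operating region we can scale the data so that $g_i\in[-1,1]^M$ and $f_i\in[0,1]$.

Here the data depend on earlier inputs. Theorem~\ref{thm:det} still applies whenever Assumption~\ref{ass:slater} holds along the trajectory, with $J$ evaluated on that trajectory. It enforces the CBF conditions at the sampling instants. Any tightening needed between samples must be included in $g_i$.

A safety filter should also be nearly optimal. We turn this requirement into one more coupling constraint. Fix $\epsilon\in(0,1]$, and put $\Lambda=2N/\sigma$ and $\sigma'=\epsilon/(6M\Lambda)$. For a price $c\in[0,\Lambda]^M$ let
\begin{align*}
\psi_i(c,t)&=\min_{x\in X_i(t)}\big(f_i(x,t)+c^\top g_i(x,t)\big),\\
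g_i^0(x,t;c)&=\frac{f_i(x,t)-\psi_i(c,t)-\epsilon/N}{M\Lambda+2}.
\end{align*}
The function $g_i^0$ takes values in $[-1,1]$, is jointly convex in $(x,c)$, and is $1$-Lipschitz in $c$ for the maximum norm. By weak duality, a feasible point of \eqref{eq:central} with $\sum_ig_i^0\le0$ is $\epsilon$-optimal.

Let $J_\epsilon$ be the least number of intervals that partition time so that, on each, one price admits a constant schedule with margin $2\sigma'$ for these $M+1$ constraints.

A single instant is always such an interval. To see this, tighten \eqref{eq:central} by $2\sigma'\le\sigma/2$. By Assumption~\ref{ass:slater} the tightened problem has a multiplier $c$ with $\|c\|_1\le\Lambda$. Its solution satisfies $\sum_i(f_i-\psi_i)=2\sigma'\|c\|_1$, and hence $\sum_ig_i^0\le-2\sigma'$. In particular, $J_\epsilon=1$ for a static problem.

\begin{theorem}\label{thm:cbf}
Let Assumptions~\ref{ass:convex} and~\ref{ass:slater} hold, and let $f_i\in[0,1]$. There is a deterministic protocol in the coordinator model whose decisions are feasible and $\epsilon$-optimal for \eqref{eq:central} at every instant. On every data sequence its cost is
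\[
O\Big(M^{10}\log^5\frac{2MN}{\sigma\epsilon}\cdot NJ_\epsilon\Big).
\]
\end{theorem}

\begin{proof}
The coordinator keeps a convex set of prices, initially $[0,\Lambda]^M$. It announces the centroid $c$ and executes one run of Algorithm~\ref{alg:det} for the $M+1$ constraints with margin $\sigma'$. All decisions applied during the run are feasible and $\epsilon$-optimal.

When the run ends, there is $b\in[-\sigma',\sigma']^{M+1}$ outside $\hat Z$. The coordinator announces $\lambda$ with $\lambda^\top z>\lambda^\top b$ on $\hat Z$. Let $Z_i(c')$ be the set that agent $i$ would hold for the same instants at price $c'$, and put
\[
\varphi_i(c')=\min\{\lambda^\top z:z\in Z_i(c')\}.
\]
This function is finite on $[0,\Lambda]^M$, and it is convex because $g_i^0$ is jointly convex. We have $\sum_i\varphi_i(c)>\lambda^\top b$.

Call $c'$ \emph{good} if it admits a constant schedule with margin $\sigma'$ on these instants. By Proposition~\ref{prop:run}, a good price has $\sum_i\varphi_i(c')\le\lambda^\top b$. Each agent sends a subgradient of $\varphi_i$ at the interior point $c$. Their sum $\nu$ satisfies $\nu^\top(c'-c)<0$ for every good $c'$. The coordinator intersects its price set with $\{c':\nu^\top(c'-c)\le0\}$. If $\nu=0$, or if the volume falls below $(\sigma'/N)^M$, it resets the set to $[0,\Lambda]^M$. It then starts the next run at the same instant.

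By (F1), there are $O(M\log(\Lambda N/\sigma'))$ runs between resets. On each of the $J_\epsilon$ intervals, all prices within $\sigma'/N$ of that interval's price are good for every run contained in the interval. These prices have volume at least $(\sigma'/N)^M$. So a search that starts in an interval is not reset in it, and there are at most $J_\epsilon$ searches. Proposition~\ref{prop:run} bounds the cost of each run.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The following bounds count only budget changes, so they hold in any communication model. The first adapts the countdown argument for distributed counters \cite{cormode}, and the second the paging argument of \cite{sleator}.

\begin{theorem}\label{thm:lower}
Let $N\ge16$ and $\sigma\in(0,1]$.
\begin{enumerate}
\item For every violation-free protocol, possibly randomized, there is a fixed data sequence with $J=1$ and $\OPT=N$ on which its expected cost is at least $\frac1{18}NM\ln\frac N{8\sigma}$.
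\item Let $M=1$. For every deterministic violation-free protocol and every $T$, there is a data sequence on which its cost is at least $T$, while $\OPT\le N+4T/(N-2)$. The same holds for randomized protocols if the data may depend on the current budgets.
\end{enumerate}
\end{theorem}

\begin{proof}
We use constant functions $g_i(\cdot,t)=d_i(t)$, called demands.

For 1), start with $d_i=-\frac14\one$ and treat the coordinates $m$ in turn. Let $s=-\sum_id_i^m$. As long as $s\ge2\sigma$, choose an agent uniformly among those with $d_i^m\le1/4$, and raise its demand by $3s/N$. Demands stay in $[-1,1]$, and $s$ stays at least $\sigma$. So the final demands form a constant schedule.

The total increase in one coordinate is at most $N/4$, so at least $N/2$ agents are eligible at each step. The surpluses $z_i^m-d_i^m$ are nonnegative and sum to at most $s$. Thus at most $N/3$ of them are $3s/N$ or larger, and each step forces a budget change with probability at least $1/3$. Each step multiplies $s$ by $1-3/N$, so each coordinate lasts at least $\frac N6\ln\frac N{8\sigma}$ steps. Averaging over the random sequences gives a fixed sequence as claimed.

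For 2), give demand $1/N$ to one agent whose current budget is smaller than $1/N$, and demand $-1$ to all others. Such an agent exists because the budgets sum to at most zero. At the first instant choose any agent. Every instant then forces an assignment. In each block of $N-2$ instants, two agents are never chosen. The schedule gives them budget $-1$ and gives the others $1/N$. Its sum is at most $-1$, and it makes at most four changes between blocks.
\end{proof}

Thus the factors in Theorem~\ref{thm:det}, and in Theorem~\ref{thm:rand} for $\sigma=1$, are optimal up to the degree of the polynomial.

\section{Conclusion}

We have shown that, under a Slater margin, violation-free allocation needs neither feasibility for all budgets nor slowly varying data nor continual negotiation. With a coordinator, the cost per agent and per phase is polynomial in $M$ and $\log(N/\sigma)$, also in closed loop. With broadcasts, data fixed in advance and a margin as large as one agent's contribution, the expected cost is within a factor polynomial in $M$ and $\log N$ of the number of individual assignments of a clairvoyant planner. We do not know whether the factor $1/\sigma$ in Theorem~\ref{thm:rand} can be made polylogarithmic, or whether the bound of Theorem~\ref{thm:det} can be achieved on every link of a general graph.

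\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Put $\phi_n=\ell_n+\frac\varepsilon4|\ell_n|$. For $q\in\R^D$ define $\Psi_0(q)=0$ and
\[
\Psi_n(q)=\min\Big\{\sum_{m\le n}\big(\phi_m(x^m)+\Gamma\|x^m-x^{m-1}\|\big)-q^\top x^n\Big\},
\]
where the minimum is over paths with $x^0=0$ and $x^m\in C_m$. The function $\Psi_n$ is concave and $N$-Lipschitz. For almost every $q$ it is differentiable, and every optimal path ends at $x_n(q)=-\nabla\Psi_n(q)$.

Let $q$ have density proportional to $e^{-\alpha\|q\|}$, where $\alpha=\varepsilon/16$. The rule is
\[
u^n=\E\,x_n(q)\in C_n .
\]

Let $\Delta=\Psi_n-\Psi_{n-1}$ and $\chi(q)=2N(\|q\|-\Gamma)_+$. Removing the last step of an optimal path shows that
\begin{equation}\label{eq:service}
\Delta+\chi-\phi_n(x_n)\ge0 .
\end{equation}
The variable $\|q\|$ has a gamma distribution with shape $D$ and rate $\alpha$. Using $y_+\le(2/\alpha)e^{\alpha y/2}$, we get
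\[
\E\chi\le(4N/\alpha)\,2^De^{-\alpha\Gamma/2}\le\zeta/2 .
\]

The gradient of the logarithm of the density has norm $\alpha$. Integration by parts therefore gives
\[
\|u^n-u^{n-1}\|=\|\E\nabla\Delta\|\le\alpha\,\E|\Delta| .
\]
By \eqref{eq:service}, $|\Delta|\le(\Delta+\chi-\phi_n(x_n))+\chi+|\phi_n(x_n)|$. Since $2\alpha\le1$ and $2\alpha|\phi_n|\le\frac\varepsilon4|\ell_n|$, it follows that
\[
2\|u^n-u^{n-1}\|\le\E\big[\Delta+2\chi-\ell_n(x_n)\big]\le\E\Delta+\zeta-\ell_n(u^n).
\]
As $\ell_n$ has norm at most one,
\[
\ell_n(u^{n-1})+\|u^n-u^{n-1}\|\le\E\Delta+\zeta .
\]
Sum over $n$. The terms $\E\Delta$ telescope to $\E\Psi_n(q)$. Since $\E q=0$, this is at most the cost of the path $\bar u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
\emph{Part 1).} Fix an agent $i$ and a level $l$. Its tokens of level $l$ come from one draw. This is the later of its last refresh and the last rebuild of a level at least $\max(l,1)$. Since then, its set of candidates of level $l$ has not changed. The remaining tokens are those whose candidates stayed admissible.

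On the candidates of agent $i$, the weights at that draw, restricted to the survivors, differ from the current weights by at most $\gamma$ in $\ell_1$. This holds because the agent is not stale. Let $B$ be a halfspace or the whole space. Apply (A1) at each of the $k+1$ levels. The number of tokens of agent $i$ in $B$, divided by $P$, differs from its current weight in $B$ by at most $3(k+1)\gamma$.

The agent's total weight is within $\gamma$ of one. If $B$ is a closed halfspace containing $o_i$, then by (F3) and (A1) its weight at the last refresh was at least $1/(M+1)-2\gamma$. It is now at least $1/(M+1)-3\gamma$. Since $3(k+2)\gamma\le\beta$, Part 1) follows.

\emph{Part 2).} The case $j=k$ holds because $W_k\ge2N$. For the others we use induction over time. When \textsc{Rebuild}$(j)$ starts, no higher level is due. So the drawn set has weight at most $W_j$ and receives at most $2PW_j$ tokens.

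Suppose that the step for level $l$ starts with at most $2PW_l$ tokens. Since $\|v_a\|^2\le4M$, throughout this step
\[
(PW_l\xi^2/\kappa)\,I\preceq\Sigma\preceq9MPW_l\,I .
\]
Each removal multiplies $\det\Sigma$ by $1-v_a^\top\Sigma^{-1}v_a\le e^{-\kappa/(PW_l)}$. By the choice of $\kappa$, there are at most $PW_l/8$ removals. Tokens that stay in $\mathcal T$ get level $l$. So at most $PW_l/8$ tokens have level below $l$, and the next step satisfies the same hypothesis. By (A1), the levels below $l$ have weight at most $W_l/4$ at the draw. The definition of $A_l$ also gives
\begin{equation}\label{eq:iso}
\sum_ah_ah_a^\top\succeq(PW_l/\kappa)\,I,
\end{equation}
where the sum is over the tokens and dummies of level $l$.

Now let $l\ge1$ be a level that is not due, and compare the present with the draw of the last rebuild of a level at least $l$. Since then there have been fewer than $\gamma W_l$ refreshes. By (A2), the variation has been at most $3\gamma W_l$. The matrices $A_l,\dots,A_k$ have not changed. So for agents that have not refreshed, the sets of candidates of level $l$ and of level below $l$ are the same. Each other agent has weight at most $2$. The weight below level $l$ is therefore at most $W_l/4+5\gamma W_l\le W_{l-1}$.

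\emph{Part 3).} Continue with the same comparison. For a unit vector $\lambda$,
\[
\lambda^\top h_a=\int_0^1\big(\mathbf 1[\lambda^\top h_a>y]-\mathbf 1[\lambda^\top h_a<-y]\big)\,dy .
\]
So (A1) gives $\|\mu_l-\bar\mu_l\|\le2\gamma W_l$ at the draw. Since then, $\bar\mu_l$ has changed by at most $3\gamma W_l$ through variation and $4\gamma W_l$ through refreshes.

The candidates that have been inadmissible at some time since the draw had weight at most $5\gamma W_l$ at the draw. By (A1), they received at most $6\gamma PW_l$ tokens. Each refreshed agent had at most $2P$ tokens then and has at most $2P$ now. So the two multisets of tokens of level $l$ differ by at most $10\gamma PW_l$ elements. Altogether,
\[
\|\mu_l-\bar\mu_l\|\le19\gamma W_l .
\]
For level $0$, the same comparison with $l=1$ gives the bound $19\gamma W_1=38\gamma W_0$. Both bounds suffice, as $38\gamma\le\varepsilon/4$.

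Level $l\ge1$ now has at most $(1+11\gamma)PW_l\le2PW_l$ tokens, and at most $PW_l$ dummies. Since $\xi^2\lceil PW_l/\kappa\rceil I\preceq\Sigma$, the dummies also satisfy $\|h_a\|\le1$. By \eqref{eq:iso}, for every unit vector $\lambda$,
\begin{align*}
\frac\beta P\sum_a|\lambda^\top h_a|&\ge\frac\beta P\sum_a(\lambda^\top h_a)^2\\
&\ge\beta W_l\Big(\frac1\kappa-10\gamma\Big)\ge2\varepsilon W_l .
\end{align*}
The first expression is the support function of the set of values of the left side of \eqref{eq:theta}. This proves Part 3). When the loop is left, $\|u_j-\mu_j\|\le\varepsilon W_j$, so \eqref{eq:theta} is solvable.

\emph{The check.} Consider the convex combinations of the tokens of agent $i$ whose coefficients are at most $2(M+1)/P$. They form a compact convex set. By Part 1), this set meets every closed halfspace containing $o_i$, so it contains $o_i$.

Formula \eqref{eq:budget} is an affine combination. Each token has coefficient at least $(1-\beta)/P$, and $o_i$ has coefficient at least $1-(1+\beta)^2\ge-3\beta$. Substitute the representation of $o_i$ just found. Every token then has coefficient at least
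\[
\big(1-\beta-6\beta(M+1)\big)/P\ge0 .
\]
So $z_i$ lies in the convex hull of the tokens of agent $i$.

Finally, by \eqref{eq:theta} and \eqref{eq:budget}, the sum $\sum_iz_i$ differs from $\sum_io_i+\sum_jA_j^{-1}u_j$ by two terms. The dummies contribute at most $\xi\sum_jW_j\le\sigma/4$ in each coordinate. Level $0$ contributes $A_0^{-1}(\mu_0-u_0)$, of norm at most $2\sqrt M\varepsilon\sigma\le\sigma/4$. Since $u$ lies in the set \eqref{eq:C}, we conclude that $\sum_iz_i\le0$.
\end{proof}

\end{document}
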